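# When Does Learning Relieve Congestion? Admission Cutoffs and Priority Transparency with Many Schools

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a student who learns her own preferences helps the students behind her when there are more than two schools. We study a continuum market with serial dictatorship, all-or-nothing learning, and selective schools that fill in the order of their common ranking. Learning decisions may depend on a student's priority and on the schools left to her. More learning never lowers an admission cutoff if and only if a triangular matrix of choice probabilities has an inverse with no positive off-diagonal entry. With i.i.d. taste shocks, this condition holds when the reversed hazard rate is log-convex, as for logit, exponential, and Pareto shocks. When that rate is strictly log-concave, as for normal and logistic shocks, the condition fails whenever prior means are distinct and at least two schools are selective. For every distribution in the second class, we construct a market and learning costs for which cheaper information lowers total welfare, coarse disclosure of priorities beats full disclosure by deterring learning, and the equilibrium with the most learning is the worst. None of these outcomes is possible when the condition holds.

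## 1 Introduction

Families who know little about schools tend to follow the same published ranking. Once they investigate, some find that another school suits them better, and the seats they give up go to someone else. This externality is a leading argument for encouraging families to search.

It also underlies the analysis of priority transparency by Artemov and Pan (2026). In their two-school model, learning by higher-priority students can only raise a student's admission chance. Coarse disclosure can therefore outperform full disclosure by inducing more learning, and the equilibrium with the most learning is the natural one to select.

With two schools, a student who gives up the popular school moves to a school with room for everyone. With more schools, she may take the last seat at the second most popular one. The seat she vacates changes another student's choice, which changes a third student's options, and so on. Does everyone behind her still gain?

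We answer this question for the markets in which the congestion argument is most plausible: large markets whose selective schools fill in the order of their common ranking. Let $t_{lj}$ be the probability that an informed student, whose best-ranked available school is $l$, picks school $j$ or a lower-ranked one. Theorem 1 shows that more learning never lowers a cutoff exactly when the inverse of the matrix $(t_{lj})$ has no positive off-diagonal entry. The result allows any number of schools and any correlation among a student's values. Its condition can be computed from informed students' complete rank-order lists.

Theorem 2 applies the condition to common quality plus i.i.d. taste shocks. The answer depends on the shape of the shock distribution, and logit lies on the boundary. With logit shocks, no one loses from others' learning. With normal shocks, distinct qualities, and at least two selective schools, learning by the top students lowers the second school's cutoff when everyone else is informed.

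These losses can outweigh all the gains, and Theorem 3 shows that they can reverse the role of transparency. Full disclosure may induce too much learning, so that pooling priorities is valuable because it discourages search.

### 1.1 Related Literature

The closest result is Lemma 2 of Artemov and Pan (2026), which establishes the positive externality with one selective school. Artemov (2021) shows in a stylized environment that too few applicants learn, and that subsidies and priority disclosure can yield Pareto improvements. Noda (2022) shows that full disclosure of choice sets can be inefficient because learning has a positive externality. Maxey (2024) compares search protocols in a continuum market, Escobar and Montes (2025) study disclosure and congestion under deferred acceptance, and Bade (2015) characterizes serial dictatorship when information is endogenous. To our knowledge, this literature contains no characterization of when learning benefits all later students in a market with many schools.

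Our tools have precedents elsewhere. Matrices satisfying our condition are known as inverse M-matrices (Johnson, 1982). The proof of Lemma 2 adapts the argument of Kaluza (1928) for log-convex sequences. Yellott (1977) shows that, among i.i.d. shocks, independence of irrelevant alternatives singles out logit, and Carson, Sun, and Sun (2024) discuss its failure for other i.i.d. shocks. We show that the direction of this failure governs the learning externality.

## 2 The Model

### 2.1 Setup

A unit mass of students choose among schools $1,\dots,m$ in increasing order of priority $s$, which is uniform on $[0,1]$. Schools $1,\dots,h$, where $1\le h<m$, are *selective*, with capacities $q_j>0$. The remaining schools are *open* and have room for everyone. Let $Q_j=q_1+\dots+q_j$ and $Q_0=0$.

Value vectors $(u_1,\dots,u_m)$ are i.i.d. across students, independent of priorities, and almost surely free of ties. Their means are finite and satisfy $v_1\ge\dots\ge v_m$. A student who learns observes her whole vector and takes her favorite available school. An uninformed student takes the available school with the lowest index.

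Let $S_l=\{l,\dots,m\}$. For $j\ge l$, define
$$
p_{lj}=\Pr\Big(u_j=\max_{k\in S_l}u_k\Big),\qquad t_{lj}=\sum_{k\ge j}p_{lk}.
$$
An informed student with menu $S_l$ expects $U_l=\mathbb E\max_{k\in S_l}u_k$, so her learning benefit is $G_l=U_l-v_l$.

Throughout, we assume that $p_{jj}>0$ for $j\le h$ and that
$$
\frac{p_{ll}}{q_l}\ge\frac{p_{l,l+1}}{q_{l+1}}\ge\dots\ge\frac{p_{lh}}{q_h}\quad\text{for all } l\le h,\qquad\text{and}\qquad Q_h<p_{hh}. \tag{$\star$}
$$
The first part says that informed students exhaust better-ranked schools at a weakly faster proportional rate. Uninformed students take only the best-ranked available school, so the selective schools fill in order. While a selective seat remains, each student takes one with probability at least $p_{hh}$. The second part therefore ensures that all of them fill.

There are thus cutoffs $0=r_0\le r_1\le\dots\le r_h<r_{h+1}=1$ such that students in *band* $l$, the interval $(r_{l-1},r_l]$, face the menu $S_l$. A higher $r_j$ means that school $j$ is easier to enter.

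A *learning profile* $\gamma$ specifies the share $\gamma_l(s)\in[0,1]$ of students with priority $s$ who learn if their menu is $S_l$. It is measurable in $s$. Dependence on $l$ allows students who can foresee their options to respond to them. Write
$$
N_l=\int_{r_{l-1}}^{r_l}\gamma_l(s)\,ds,\qquad D_l=r_l-r_{l-1}-N_l
$$
for the informed and uninformed masses in band $l$. The cutoffs are determined one at a time by market clearing:
$$
q_j=D_j+\sum_{l\le j}N_l\,p_{lj},\qquad j=1,\dots,h. \tag{1}
$$

### 2.2 Disclosure Policies

Each student has a private learning cost $c\in[0,\infty]$ with distribution function $\Phi$, independent of her priority and values. A disclosure policy sends her a signal about her priority, with any noise independent across students. In equilibrium, she learns if and only if her cost is at most her expected learning benefit, given her signal and the cutoffs. Total welfare is the average school value net of learning costs.

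We use the policy names of Artemov and Pan. *Unknown* reveals nothing. *Known* reveals each priority, so its unique equilibrium has $\gamma_l=\Phi(G_l)$. *Coarse* tells the students in a top interval only that they belong to it, and reveals all other priorities.

### 2.3 An Illustration

A small change to Artemov and Pan's three-student market shows what can go wrong. School A has one seat and pays 30. School B pays 40 or 10 with equal probability. We limit B to one seat and add an open School C that pays 20. Students 2 and 3 both learn. (Markets with one uncertain school among safe ones appear in Noda, 2022, and, as we recall, in Artemov, 2021.)

**Table 1: The Effect of Student 1's Learning**

| | Student 1 does not learn | Student 1 learns |
|---|---|---|
| Student 1's expected value | 30 | 35 |
| Student 2's expected value | 30 | 30 |
| Student 3's expected value | 25 | 22.5 |
| Student 3's admission chance at B | 50% | 25% |

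When Student 1 moves to B, Student 2 takes A, and Student 3 is left with C. Learning still makes first choices more heterogeneous, but its externality is negative. The example treats schools asymmetrically, since only B is uncertain. We will see that losses also arise when all schools have the same shock distribution.

## 3 Theoretical Analysis

### 3.1 Preliminaries

Let $T$ be the upper triangular matrix with entries $t_{lj}$ for $1\le l\le j\le h+1$. Its diagonal entries equal one. Define
$$
K=I-T^{-1}.
$$
Then $K$ is strictly upper triangular and $T=I+TK=I+KT$. In particular, $K_{j,j+1}=1-p_{jj}\in[0,1)$.

**Lemma 1.** *Let $y_l=r_{l-1}+N_l-Q_{l-1}$. The cutoffs are the unique nondecreasing solution of*
$$
r_j=Q_j+\sum_{l\le j}K_{l,j+1}\,y_l,\qquad j=1,\dots,h. \tag{2}
$$

*Proof.* Sum (1) over schools $1,\dots,j$ and use $r_j=\sum_{l\le j}(N_l+D_l)$. This gives
$$
r_j-Q_j=\sum_{i\le j}N_i\,t_{i,j+1}. \tag{3}
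$$
Applying (3) with $j=l-1$ and using $t_{ll}=1$, we obtain $y_l=\sum_{i\le l}N_it_{il}$. The identity $T=I+TK$ says that $t_{i,j+1}=\sum_{l=i}^{j}t_{il}K_{l,j+1}$ for $i\le j$. Substituting this into (3) yields (2).

Given the earlier cutoffs, the right side of (2) increases in $r_j$ at a rate of at most $K_{j,j+1}<1$. The solution is therefore unique. ∎

More learning need not raise $N_l$, because band $l$ may shrink. The variable $y_l$ avoids this difficulty. The quantity $y_l+Q_{l-1}$ is the integral of the function that equals $1$ before band $l$, $\gamma_l$ on it, and $0$ after it. Hence $y_l$ is nondecreasing in each of $r_{l-1}$, $r_l$, and $\gamma_l$.

### 3.2 Admission Cutoffs

We say that *learning relieves congestion* if, for any two profiles with $\gamma'\ge\gamma$ pointwise, the cutoffs satisfy $r_j'\ge r_j$ for all $j$.

**Theorem 1.** *Under $(\star)$, learning relieves congestion if and only if every entry of $K$ is nonnegative.*

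*Proof.* Suppose that $K\ge0$ and $\gamma'\ge\gamma$. Assume inductively that $r'_l\ge r_l$ for all $l<j$, so that $y'_l\ge y_l$ for all $l<j$.

If $r'_j<r_j$, then band $j$ under $\gamma'$ lies inside band $j$ under $\gamma$. Together with $\gamma'\ge\gamma$, this implies $D'_j\le D_j$. Since $y_j=r_j-D_j-Q_{j-1}$, we get $y'_j-y_j\ge r'_j-r_j$. Equation (2) then gives
$$
r'_j-r_j\ge K_{j,j+1}(r'_j-r_j),
$$
which is impossible because $r'_j-r_j<0$ and $K_{j,j+1}<1$. Hence $r'_j\ge r_j$.

Conversely, suppose that $K_{i,j+1}<0$ for some $i\le j\le h$. For all $k\le h$, set $N_k=\eta$ and $D_k=q_k-\eta\sum_{l\le k}p_{lk}$, where $\eta>0$ is small enough that every $D_k$ is positive. Let $r_k=\sum_{l\le k}(N_l+D_l)$ and $z_k=r_{k-1}+\eta$.

By (1), these are the cutoffs of the profile $\gamma_l(s)=\mathbf 1\{s\le z_l\}$, and each $z_l$ is interior to band $l$. Thus $y_l=z_l-Q_{l-1}$, and (2) reads
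$$
r_k=Q_k+\sum_{l\le k}K_{l,k+1}(z_l-Q_{l-1}).
$$
Raise $z_i$ by a small $\delta>0$ and define $r'$ by the same formula. Each threshold remains interior to its band, so $r'$ solves (2) for the new profile. By Lemma 1 it is the new cutoff vector. The profile has increased, yet $r'_j-r_j=\delta K_{i,j+1}<0$. ∎

With one selective school, the only entry above the diagonal is $K_{12}=1-p_{11}$, so the condition always holds. This is the case studied by Artemov and Pan. With two selective schools, the condition is
$$
K_{13}=t_{13}-t_{12}t_{23}\ge0.
$$
A student who turns down school 1 must be at least as likely to turn down school 2 as an informed student who finds school 1 full. For the values in Section 2.3, $K_{13}=-1/4$.

A similar comparison is sufficient for any $h$. When the entries $t_{lj}$ are positive, let $\sigma_{lj}=p_{lj}/t_{lj}$. This is school $j$'s share among the informed students who face $S_l$ and choose within $S_j$.

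**Lemma 2.** *If $\sigma_{lj}$ is nondecreasing in $l\in\{1,\dots,j\}$ for every $j\le h$, then $K\ge0$.*

*Proof.* For $i<j\le h$, the identity $T=I+KT$ gives
$$
t_{ij}=\sum_{l=i+1}^{j}K_{il}t_{lj},\qquad K_{i,j+1}=t_{i,j+1}-\sum_{l=i+1}^{j}K_{il}t_{l,j+1}.
$$
Since $t_{l,j+1}=t_{lj}(1-\sigma_{lj})$, these combine into
$$
K_{i,j+1}=\sum_{l=i+1}^{j}K_{il}\,t_{lj}\,(\sigma_{lj}-\sigma_{ij}). \tag{4}
$$
The claim follows by induction on $j$, starting from $K_{i,i+1}\ge0$. ∎

### 3.3 Taste Shocks

Now let $u_j=v_j+\varepsilon_j$, where the shocks are i.i.d. with mean zero and distribution function $F$. Their density $f$ is positive and continuous on an interval $(\underline x,\infty)$, with $\underline x\ge-\infty$, and is zero elsewhere. Here $p_{lj}$ is nonincreasing in $j$, so the first part of $(\star)$ holds whenever $q_1\le\dots\le q_h$.

The *reversed hazard rate* is $\rho=f/F$. Table 2 classifies the usual specifications.

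**Table 2: Reversed Hazard Rates**

| Shock | $\rho(x)$ | Shape of $\log\rho$ |
|---|---|---|
| Exponential | $\sum_{n\ge1}e^{-nx}$ | convex |
| Pareto | $\kappa\sum_{n\ge1}x^{-n\kappa-1}$ | convex |
| Fréchet | $\kappa x^{-\kappa-1}$ | convex |
| Gumbel (logit) | $e^{-x}$ | linear |
| Logistic | $1/(1+e^x)$ | strictly concave |
| Normal (probit) | $f(x)/F(x)$ | strictly concave |

*Notes:* Formulas hold up to location and scale, and $\kappa>1$. Sums of log-convex functions are log-convex. For the standard normal, $(\log\rho)''(x)=-\operatorname{Var}(\varepsilon\mid\varepsilon<x)$.

**Theorem 2.** *Suppose that shocks are i.i.d. as above and $(\star)$ holds.*

*(i) If $\rho$ is log-convex, learning relieves congestion.*

*(ii) If $\rho$ is strictly log-concave, $h\ge2$, and $v_2>v_m$, it does not. In particular, when all other students learn, learning by those with priorities in $[0,\eta]$ strictly lowers $r_2$, for any $\eta\in(0,q_1)$.*

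*Proof.* Fix $j$ and let $M=\max_{k\ge j}u_k$. Conditional on $M=x$, school $j$ attains this maximum with probability
$$
\theta(x)=\frac{\rho(x-v_j)}{\sum_{k\ge j}\rho(x-v_k)}.
$$
A student facing $S_l$ chooses within $S_j$ when $u_l,\dots,u_{j-1}$ are all below $M$. Therefore
$$
\sigma_{lj}=\frac{\mathbb E\big[\theta(M)\prod_{l\le k<j}F(M-v_k)\big]}{\mathbb E\big[\prod_{l\le k<j}F(M-v_k)\big]}. \tag{5}
$$
Passing from $l+1$ to $l$ reweights this average by the increasing function $F(M-v_l)$.

(i) For $k\ge j$ we have $v_k\le v_j$, so log-convexity makes $\rho(x-v_k)/\rho(x-v_j)$ nondecreasing. Thus $\theta$ is nonincreasing. By Chebyshev's covariance inequality, the reweighting weakly lowers its average, so $\sigma_{lj}\le\sigma_{l+1,j}$. Lemma 2 and Theorem 1 apply.

(ii) Take $j=2$. The same ratios are now nonincreasing, and strictly decreasing for $k=m$. Thus $\theta$ is strictly increasing and $\sigma_{12}>\sigma_{22}$. By (4), $K_{13}=t_{12}(\sigma_{22}-\sigma_{12})<0$.

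If exactly the students in $[0,\eta]$ are uninformed, then $y_1=r_1-\eta$ and $y_2=r_2-q_1$. Solving (2) gives
$$
p_{22}\,r_2=Q_2-K_{23}q_1+K_{13}\,\frac{q_1-\eta}{p_{11}}.
$$
Hence $r_2$ strictly falls when $\eta$ is reduced to zero. ∎

To interpret the result, note that a student who turns down the top school has found another that she values highly. With normal shocks, a high value is most likely to come from a school that was already good, so such students crowd into the next school on the list. With heavy-tailed shocks, a high value can come from almost anywhere, so they disperse. With logit shocks, the value says nothing about its source. Equation (4) then gives $K_{ij}=0$ for all $j>i+1$, so logit satisfies every nontrivial inequality in Theorem 1 with equality.

## 4 Welfare Comparison

### 4.1 When Learning Relieves Congestion

The condition $K\ge0$ extends the policy logic of the two-school model to many schools.

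**Proposition 1.** *Suppose that $(\star)$ holds and $K\ge0$.*

*(a) Under Known, lowering costs in the sense of first-order stochastic dominance weakly raises the payoff at every priority and cost, and hence total welfare.*

*(b) Suppose another policy has an equilibrium in which the share of learners at each priority in each band $l$ is at most $\Phi(G_l)$. Then Known gives a weakly higher payoff at every priority and cost.*

*(c) Of any two equilibria under Unknown, the one with more learning gives a weakly higher expected payoff at every cost.*

*Proof.* Both $v_l$ and $U_l$ are nonincreasing in $l$. Higher cutoffs therefore weakly raise a student's payoff from either learning decision, and also her payoff from the optimal one. In (a) and (c), Theorem 1 gives higher cutoffs directly.

In (b), let $g(s)$ be the equilibrium share of learners. The profile $\gamma_l(s)=\min\{g(s),\Phi(G_l)\}$ agrees with $g$ on band $l$, so it generates the same cutoffs. It lies below the profile of *Known*. Thus *Known* has weakly higher cutoffs, and under it each student makes the best learning decision for her menu. ∎

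By part (b), concealing priorities can raise welfare only if it induces more learning at some menu.

### 4.2 When It Does Not

All three conclusions can fail, even in terms of total welfare.

**Theorem 3.** *Let $F$ have a strictly log-concave reversed hazard rate. There is a market satisfying $(\star)$, with i.i.d. shocks from $F$ and two selective schools of equal capacity, in which each of the following holds for suitable cost distributions.*

*(a) Under Known, lowering some students' costs strictly lowers total welfare.*

*(b) A Coarse policy has a unique equilibrium, with weakly less learning than Known at every menu and strictly higher total welfare.*

*(c) Unknown has exactly two equilibria, and the one with more learning has strictly lower total welfare.*

*Proof.* Let $H(x)=-\log F(x)=\int_x^\infty\rho$. This function diverges as $x\downarrow\underline x$. A log-concave function is bounded above on bounded intervals, so $\underline x=-\infty$. If $\rho$ increased anywhere, it would decay exponentially to the left and $H$ would be bounded. Hence $\rho$ is nonincreasing. Since $\rho$ is integrable at $+\infty$, the slopes of $\log\rho$ decrease to a limit $-\beta$ with $\beta\in(0,\infty]$.

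*Step 1: the market.* There are two selective schools with mean $0$ and capacity $q$, and $n=\lceil1/H(d)\rceil$ open schools with mean $-d$. We will take $d$ large, and $O(1)$ denotes a term that stays bounded as $d\to\infty$. A student's highest value $Z_d$ among the open schools satisfies
$$
\Pr(Z_d\le x)=e^{-nH(d+x)},\qquad 1\le nH(d)\to1.
$$
The ratio $H(d+x)/H(d)$ is a weighted average of $\rho(y+x)/\rho(y)$ over $y\ge d$, so it tends to $e^{-\beta x}$ for $x\ne0$. Thus $Z_d$ converges in distribution to a variable $Z$. If $\beta<\infty$, then $Z$ has distribution function $\exp(-e^{-\beta x})$. If $\beta=\infty$, then $Z=0$.

Fix $\beta_0\in(0,\beta)$. For large $d$, the slopes of $\log\rho$ on $[d,\infty)$ are at most $-\beta_0$. For $x\ge0$, it follows that
$$
H(d+x)\le e^{-\beta_0x}H(d),\qquad H(d-x)\ge x\rho(d)\ge\beta_0xH(d).
$$
Hence $\Pr(|Z_d|>x)\le3e^{-\beta_0x}$ for large $d$, and $U_1,U_2,U_3$ are $O(1)$. The learning benefits satisfy
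$$
0<G_2<G_1=O(1),\qquad G_3=d+O(1).
$$

*Step 2: choice probabilities.* Write
$$
a=p_{11}=p_{12}=\tfrac12\big(1-\mathbb E[F(Z_d)^2]\big),\qquad b=p_{22}=1-\mathbb E[F(Z_d)].
$$
These converge to limits in $(0,1)$, obtained by replacing $Z_d$ with $Z$. We fix $q$ below half the limit of $b$, so that $(\star)$ holds for large $d$. We claim that the limits satisfy
$$
\frac a{1-a}>b. \tag{6}
$$
If $\beta=\infty$, let $\mu=F(0)\in(0,1)$. Then (6) reads $(1-\mu^2)/(1+\mu^2)>1-\mu$, which is true.

If $\beta<\infty$, the argument for (5) applies with $M=\max\{u_2,Z\}$ and $\theta(x)=\rho(x)/(\rho(x)+\beta e^{-\beta x})$. All slopes of $\log\rho$ exceed $-\beta$, so $\theta$ is strictly increasing. Hence $a/(1-a)=\sigma_{12}>\sigma_{22}=b$.

*Step 3: cutoffs.* If constant shares $\gamma_1$ and $\gamma_2$ learn in bands 1 and 2, equation (1) gives
$$
r_1=\frac q{1-\gamma_1(1-a)},\qquad r_2=R(\gamma_1,\gamma_2):=r_1\left[1+\frac{1-\gamma_1}{1-\gamma_2(1-b)}\right].
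$$
At $(\gamma_1,\gamma_2)=(1,1)$ and the limiting values of $a$ and $b$, inequality (6) implies
$$
\frac{\partial R}{\partial\gamma_1}=\frac qa\left(\frac{1-a}a-\frac1b\right)<0,\qquad\frac{\partial R}{\partial\gamma_2}=0.
$$
By continuity, there are $0<\alpha<\alpha'<1$ and $\delta>0$ such that, for all large $d$,
$$
R(\alpha,\alpha)\ge\delta+\max\{R(\alpha',\alpha),\,R(\alpha',\alpha')\}. \tag{7}
$$
Give a share $\alpha$ of students cost $0$ and a share $1-\alpha'$ cost $\infty$. The remaining *middle-cost* students have cost $c$.

If $c=O(1)$ and middle-cost students learn in band 3, the only unbounded payoffs belong to the infinite-cost students in that band. Total welfare is then
$$
W=-d(1-\alpha')(1-r_2)+O(1). \tag{8}
$$

*Step 4: part (a).* Under *Known* with $c=G_1+1$, the shares of learners in the three bands are $(\alpha,\alpha,\alpha')$. With $c\in(G_2,G_1)$, they are $(\alpha',\alpha,\alpha')$. By (7) and (8), this cost reduction lowers welfare by at least $d(1-\alpha')\delta-O(1)$, which is positive for large $d$.

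*Step 5: part (b).* Pool the priorities in $[0,\bar r]$, where $\bar r=R(\alpha',\alpha')$. The share of learners in the pool is either $\alpha$ or $\alpha'$. In both cases the pool lies within bands 1 and 2, by (7), and
$$
r_1\le\hat r:=\frac q{1-\alpha'(1-a)}<\bar r.
$$
A pooled student's learning benefit is therefore at most $\bar G=G_2+(G_1-G_2)\hat r/\bar r$, which lies in $(G_2,G_1)$.

Choose $c\in(\bar G,G_1)$. Middle-cost students do not learn in the pool, and outside it they learn only in band 3. The unique equilibrium thus has shares $(\alpha,\alpha,\alpha')$, whereas *Known* has $(\alpha',\alpha,\alpha')$. By (7) and (8), *Coarse* yields strictly higher welfare for large $d$.

*Step 6: part (c).* Under *Unknown*, if a share $g$ learns, the learning benefit is $d(1-R(g,g))+O(1)$. By (7), it is strictly larger at $\alpha'$ than at $\alpha$ for large $d$. Choose $c$ strictly between these two benefits. Then $\alpha$ and $\alpha'$ are both equilibria. They are the only ones, since indifferent students learn.

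Now move from $\alpha$ to $\alpha'$. The expected school value of an informed student changes by $O(1)$. Zero-cost students therefore gain at most $O(1)$. So do middle-cost students, who could have learned in the first equilibrium. Infinite-cost students lose at least $d\delta$. Total welfare falls for large $d$. ∎

In this market, informed students at the top take seats at the second school. The students they displace must choose among many open schools, which costs little to those who can search and a great deal to those who cannot. Learning decisions in part (c) are complements, as in the two-school model, but for a different reason: others' learning removes a student's good default and pushes her to search. The construction uses a large quality gap and many open schools, so it establishes possibility and does not measure effects in actual districts.

### 4.3 Universal Learning

The presence of students who remain uninformed matters for these reversals. With normal or logistic shocks, universal learning has a nonnegative total externality relative to any other profile, even though some students can lose from it.

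**Proposition 2.** *Suppose that $(\star)$ holds and shocks are i.i.d. with a positive log-concave density on $\mathbb R$. Let $V(\gamma)$ be the average school value, before costs, under profile $\gamma$, and let $\mathbf 1$ denote universal learning. Then*
$$
V(\mathbf 1)-V(\gamma)\ge\sum_{l\le h+1}D_l\,G_l .
$$

*Proof.* Set $\lambda_k=0$ for $k>h$. Define seat prices $\lambda_h,\dots,\lambda_1$ recursively by $\sum_{k\ge l}p_{lk}\lambda_k=U_l-U_{h+1}$. Substituting into $V(\gamma)=\sum_l(N_lU_l+D_lv_l)$ and using (1) gives
$$
V(\gamma)=U_{h+1}+\sum_{j\le h}\lambda_jq_j-\sum_{l\le h+1}D_l\Big(G_l+\lambda_l-\sum_{k\ge l}p_{lk}\lambda_k\Big).
$$
It therefore suffices to show that $\lambda_k$ is nonincreasing in $k$.

Write $F_k(x)=F(x-v_k)$ and $\rho_k(x)=\rho(x-v_k)$, and let
$$
w_j=(1-F_j)\prod_{k>j}F_k,\qquad\psi_j=1-\sum_{k>j}(\lambda_j-\lambda_k)\rho_k .
$$
Then $U_j-U_{j+1}=\int w_j$. Also, $\int w_j\rho_k$ is the probability that $j$ is best and $k$ is second best in $S_j$. Subtracting the defining equation for $j+1$ from that for $j$ thus gives $\int w_j\psi_j=0$ for $j\le h$.

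We have $\lambda_h\ge0$. Suppose that $\lambda_j\ge\dots\ge\lambda_m$ for some $2\le j\le h$. A log-concave density makes both $F$ and $1-F$ log-concave (Bagnoli and Bergstrom, 2005). The first property makes $\psi_j$ nondecreasing. The second makes $w_{j-1}/w_j=F_j(1-F_{j-1})/(1-F_j)$ nondecreasing. The covariance inequality then gives $\int w_{j-1}\psi_j\ge0$. Finally,
$$
0=\int w_{j-1}\psi_{j-1}=\int w_{j-1}\psi_j-(\lambda_{j-1}-\lambda_j)\int w_{j-1}\sum_{k\ge j}\rho_k ,
$$
so $\lambda_{j-1}\ge\lambda_j$. ∎

Under these assumptions, if every cost is at most $\min_lG_l$, then everyone learns under *Known* and no disclosure policy yields higher total welfare.

## 5 Conclusion

With more than two schools, making choices more heterogeneous need not relieve congestion. In large markets whose selective schools fill in rank order, Theorem 1 gives the exact condition under which it does. When the condition holds, concealing priorities can raise welfare only by encouraging some students to learn. When it fails, as it does under normal shocks, concealment can also raise welfare by discouraging them.

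The results also matter for evaluating information policies. In these markets, a plain logit specification rules out losses from others' learning by construction, while a probit specification allows them. Estimating $T$ directly from informed students' rankings would let the data decide.

## Appendix A: A Finite Market

The contrast between logit and probit does not depend on the continuum. Consider $m$ schools with one seat each, at most $m$ students, and i.i.d. shocks as in Section 3.3. Schools may now fill in any order. We change one student's learning decision and hold all others fixed.

**Proposition 3.**

*(i) With Gumbel shocks, a student's learning weakly raises the expected payoff of every later student.*

*(ii) If $\rho$ is strictly log-concave, there is a market with three students and three schools in which Student 1's learning strictly lowers Student 3's expected payoff.*

*Proof.* (i) Normalize the scale of the shocks to one, so that informed students choose with probabilities proportional to $e^{v_j}$. We use the standard exponential-race representation of logit. Give school $j$ an independent exponential clock with rate $e^{v_j}$, and let each informed student take the available school with the smallest clock. By memorylessness, this produces the correct distribution of menus. Use the same clocks with and without the given student's learning.

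We claim that, after her turn, the two menus either coincide or take the form $C\cup\{x\}$ with her learning and $C\cup\{y\}$ without it. Here $x$ has the lowest index and $y$ the smallest clock in $C\cup\{x,y\}$. This holds immediately after her turn, and coinciding menus remain equal. Otherwise, consider the next student.

- If she is uninformed, she takes $x$ from the first menu and the lowest-index school $z$ from the second. If $z=y$, the menus coincide. If not, the claim holds with $z$ in place of $x$.
- If she is informed, she takes $y$ from the second menu and the smallest-clock school $z$ from the first. If $z=x$, the menus coincide. If not, the claim holds with $z$ in place of $y$.

Learning thus changes each later menu only by replacing one school with another of weakly higher mean. A student's shocks are i.i.d. and independent of her menu, so her expected payoff weakly rises whether or not she is informed.

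(ii) Let $v_1>v_2>v_3$ and let Student 2 be informed. Student 3 receives the leftover school. If Student 1 is uninformed, this is school 2 with probability $p_{23}$ and school 3 otherwise. If Student 1 learns, it is school 2 with probability at most $p_{11}p_{23}+p_{13}$, and school 1 with probability at most $t_{12}\Pr(u_2>u_1)$. Student 3's gain is therefore at most
$$
t_{12}\big[(v_2-v_3)(\sigma_{22}-\sigma_{12})+(v_1-v_3)\Pr(u_2>u_1)\big].
$$
The proof of Theorem 2 gives $\sigma_{12}>\sigma_{22}$. The proof of Theorem 3 shows that $\rho$ is nonincreasing, so $F(x-v_1')/F(x-v_1)$ is nondecreasing in $x$ when $v_1'>v_1$. By (5), $\sigma_{12}$ is then nondecreasing in $v_1$.

As $v_1\to\infty$, the first term in brackets stays below a negative constant. The second tends to zero because shocks have a finite mean. The gain is thus negative for large $v_1$. ∎

We have not determined whether part (i) extends to every log-convex $\rho$, as its continuum counterpart does.
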